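\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[square,numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\bA}{\mathbf A}\newcommand{\bC}{\mathbf C}\newcommand{\bD}{\mathbf D}
\newcommand{\bE}{\mathbf E}\newcommand{\bG}{\mathbf G}\newcommand{\bH}{\mathbf H}
\newcommand{\bI}{\mathbf I}\newcommand{\bK}{\mathbf K}\newcommand{\bL}{\mathbf L}
\newcommand{\bP}{\mathbf P}\newcommand{\bR}{\mathbf R}\newcommand{\bV}{\mathbf V}
\newcommand{\bb}{\mathbf b}\newcommand{\be}{\mathbf e}\newcommand{\bg}{\mathbf g}
\newcommand{\bu}{\mathbf u}\newcommand{\bv}{\mathbf v}\newcommand{\bw}{\mathbf w}
\newcommand{\bx}{\mathbf x}\newcommand{\by}{\mathbf y}\newcommand{\bz}{\mathbf z}
\newcommand{\bzero}{\mathbf 0}\newcommand{\bPhi}{\bm\Phi}\newcommand{\bPsi}{\bm\Psi}
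\newcommand{\bpsi}{\bm\psi}\newcommand{\bxi}{\bm\xi}
\newcommand{\cA}{\mathcal A}\newcommand{\cI}{\mathcal I}\newcommand{\cJ}{\mathcal J}
\newcommand{\cS}{\mathcal S}\newcommand{\cY}{\mathcal Y}\newcommand{\cZ}{\mathcal Z}
\newcommand{\NN}{\mathcal N}\newcommand{\EE}{\mathbb E}
\newcommand{\de}{d_{\mathrm{eff}}}\newcommand{\Ot}{\widetilde O}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{Tr}\DeclareMathOperator{\lev}{lev}
\DeclareMathOperator{\sign}{sign}\DeclareMathOperator{\diag}{diag}

\title{Sampling Gaussian Process Posteriors from Noisy Data\\
with a Near-Optimal Number of Kernel Evaluations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cholesky and Krylov methods draw accurate samples from a Gaussian process posterior, but they read all $N^2$ entries of the kernel matrix.
Inducing point methods read far fewer entries, but they sample a different distribution.
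We show that this trade-off can be avoided when the observations are noisy.
For any positive semi-definite kernel and any inputs, we sample the latent function at $T$ test points to total variation error $\eps$ with $\Ot(NM)$ kernel evaluations and $\Ot(NM+M^3)$ real arithmetic operations.
Here $M=\de+T$, where $\de$ is the effective dimension at the noise level, and the dependence on $1/\eps$ is polylogarithmic.
We assume that the data have squared Mahalanobis norm $O(N)$, as they do with high probability under the model.
We prove that $\Omega(N\de)$ evaluations are necessary in the worst case, even for one test point and constant error.
By contrast, finding the posterior \emph{mean} to $\eps$ posterior standard deviations takes $\Omega(\min\{N^2,N\de/\eps\})$ evaluations in the worst case.
An accurate posterior is therefore cheaper to sample than to write down.
\end{abstract}

\section{Introduction}

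Posterior samples drive many uses of Gaussian processes (GPs), including Bayesian optimization and Monte Carlo uncertainty estimates.
\citet{pleiss} replaced the cubic-time Cholesky factorization in this task with a short sequence of \emph{matrix-vector multiplications} (MVMs).
Their sampler converges geometrically, but a single dense MVM already costs $N^2$ kernel evaluations.

For a general kernel, the standard way to go below $N^2$ is to keep $M\ll N$ inducing points.
Good predictions need $M$ to be roughly the \emph{effective dimension} $\de$, a smoothed count of the kernel eigenvalues above the noise level \citep{alaoui,musco}.
The known guarantees for the posterior \emph{distribution} need more: for polynomially decaying spectra, $M$ must be a larger power of $N$, and must also grow as a power of the inverse error \citep{burt}.

This paper determines, up to logarithmic factors, how many kernel evaluations a posterior sample requires in terms of $N$ and $\de$.
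We assume noisy observations with squared Mahalanobis norm $O(N)$; the theorems also cover larger norms.
Our contributions are as follows.
\begin{itemize}
\item We introduce the \textbf{white-noise MVM}, a subsampled product with the inducing point residual.
Its error is white Gaussian noise of \emph{known} variance, up to negligible total variation distance.
A sampler can count this error as part of the randomness that it has to generate anyway.

\item We use it to sample the posterior at $T$ test points to error $\eps$ with $\Ot(N(\de+T))$ kernel evaluations, where $\Ot$ hides logarithms, including those of $1/\eps$ (Theorem~\ref{thm:upper}).
The arithmetic has the same order, apart from factoring matrices of size $\Ot(\de+T)$.
The kernel is a black box.

\item We prove a matching worst-case lower bound for a single test point.
We also show that computing the posterior mean to accuracy $\eps$ costs a further factor $1/\eps$, until the count reaches $N^2$ (Theorem~\ref{thm:lower} and Corollary~\ref{cor:mean}).

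\item We extend the bound on kernel evaluations, though not the bound on time, to probit classification and to other log-concave likelihoods of the noisy process whose evidence is not too small (Theorem~\ref{thm:logconcave}).
\end{itemize}

\section{Background}

\paragraph{The sampling problem.}
Let $\bK\succeq0$ be an $N\times N$ kernel matrix on the training and test points together.
Reading one entry of $\bK$ is one \emph{kernel evaluation}.
Let $\bD\succeq0$ be a known diagonal matrix of noise variances, and let $\bx\sim\NN(\bzero,\bK+\bD)$.
The indices $\cA=\{i:D_{ii}>0\}$ are \emph{noisy}, and the remaining $T$ indices are \emph{noise-free}.
Given data $\by$ on a set $\cY\subseteq\cA$, the target is
\[
\pi=\text{the law of $\bx$ conditioned on $\bx_\cY=\by$}.
\]
In GP regression, $\cY=\cA$ is the training set and the noise-free indices are the test points.
Taking $\cY=\emptyset$ gives the prior.
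From now on we rescale coordinates so that $D_{ii}=1$ on $\cA$, and $\bK$ and $\by$ denote the rescaled quantities.

\paragraph{Two parameters}
govern the cost. The first is the effective dimension
\[
\de=1+\tr\bigl(\bK_{\cA\cA}(\bK_{\cA\cA}+\bI)^{-1}\bigr).
\]
For noise variance $\sigma^2$ and unscaled eigenvalues $\lambda_k$, this equals $1+\sum_k\lambda_k/(\lambda_k+\sigma^2)$.
The algorithm does not need to know $\de$.
The second is a \emph{known} number $\rho\ge1$ such that
\begin{equation}\label{eq:rho}
\by^\top(\bK_{\cY\cY}+\bI)^{-1}\by\le\rho^2N .
\end{equation}
If $\by$ comes from the model, the left side is chi-squared with $|\cY|$ degrees of freedom, so $\rho=2$ is valid with probability $1-e^{-\Omega(N)}$.
For arbitrary data, $\rho=\max\{1,\|\by\|/\sqrt N\}$ is valid.

\paragraph{Cost model.}
We count exact real arithmetic operations, square roots, comparisons, and draws of uniform or Gaussian scalars.
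Let $\omega\in(2,3]$ be any exponent such that $n\times n$ matrices can be multiplied in $O(n^\omega)$ operations.
For an error $\eps\in(0,1/2]$, set
\[
\Lambda=\bigl\lceil C_0\log\bigl((N+\tr\bK_{\cA\cA})\,\rho/\eps\bigr)\bigr\rceil ,
\]
where $C_0$ is a large absolute constant.
The notation $\Ot$ hides fixed powers of $\Lambda$.
Norms are Euclidean or spectral, and TV is total variation distance.

\section{Sampling via White-Noise Matrix-Vector Multiplication}
\label{sec:method}

The method begins as a sparse GP does.
We choose a set $\cZ$ of $m=\Ot(\rho\de+T)$ inducing points and write
\begin{equation}\label{eq:split}
\bK=\bPhi\bPhi^\top+\bR,\qquad
\bPhi=\bK_{:\cZ}\bL^{-\top},\qquad \bK_{\cZ\cZ}=\bL\bL^\top .
\end{equation}
The choice of $\cZ$ makes the residual $\bR$ vanish on the noise-free rows and columns, so we regard $\bR$ as a matrix indexed by $\cA$.
Appendix~\ref{app:inducing} also produces numbers $\ell_i>0$ such that $\bE=8\rho\bR$ satisfies
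\begin{equation}\label{eq:flat}
0\preceq\bE\preceq\bI,\qquad E_{ii}\le\ell_i,\qquad
\ell:=\textstyle\sum_i\ell_i=O(\min\{N,\rho\de\}).
\end{equation}
This residual is too large to discard.
It can have on the order of $\de$ eigenvalues that are a constant fraction of the noise variance.

\subsection{An MVM Whose Error Is White Noise}

Suppose for the moment that $E_{ii}\le\ell/N$ and $|u_i|\le1$ for every $i$.
Hash the columns of $\bE$ into $B$ buckets, each slightly larger than $\ell+m$.
For a bucket $\cJ$, let
\[
X_{i,\cJ}=B\sum_{j\in\cJ}E_{ij}u_j .
\]
These numbers have three useful properties.
\begin{enumerate}
\item For every fixed hash, their average over $\cJ$ is \emph{exactly} $(\bE\bu)_i$.
\item With high probability, \emph{all} of them are close to this average, because $\sum_jE_{ij}^2\le E_{ii}\le\ell/N$.
\item After one inducing point solve per bucket, each of them costs $O(|\cJ|+m)$ operations.
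\end{enumerate}
Each row can therefore draw its own independent stream of cheap, bounded, unbiased estimates of $(\bE\bu)_i$.
A scalar rejection sampler converts such a stream into a draw from $\NN((\bE\bu)_i,\tau^2)$, for a prescribed $\tau$, without ever computing the mean.
Together the rows give
\[
\bE\bu+\tau\bxi,\qquad \bxi\sim\NN(\bzero,\bI),
\]
up to negligible TV error.
We call this operation a white-noise MVM.
Appendix~\ref{app:mvm} gives the details and removes the assumptions on $E_{ii}$ and $u_i$.

\subsection{From MVMs to Posterior Samples}

To leave room for the MVM noise, we assign half of the observation noise to the residual:
\begin{equation}\label{eq:model}
\bx=\bPhi\bw+\be,\quad \be=\bg+\bm\eta,\qquad
\bw\sim\NN(\bzero,\bI),\quad \bg\sim\NN(\bzero,\bR+\tfrac12\bI),\quad \bm\eta\sim\NN(\bzero,\tfrac12\bI).
\end{equation}
Here $\bw,\bg,\bm\eta$ are independent, and vectors indexed by $\cA$ are padded with zeros.
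Define
\[
\bH=\bI+2\bPhi_\cY^\top\bPhi_\cY,\qquad \bA=4\bR,\qquad h(t)=\frac{t+2}{t+4}.
\]
The algorithm is a two-block Gibbs sampler for \eqref{eq:model} given $\bx_\cY=\by$.

\medskip
\noindent\fbox{\parbox{0.97\linewidth}{
\textbf{Algorithm 1.}
Compute \eqref{eq:split} and set $\bg=\bzero$.
Alternate the following steps $\Lambda$ times, perform step (a) once more, and return $\bx=\bPhi\bw+\be$.
\begin{enumerate}
\item[(a)] Draw $\bw\sim\NN\bigl(2\bH^{-1}\bPhi_\cY^\top(\by-\bg_\cY),\,\bH^{-1}\bigr)$.
Set $\be_\cY=\by-\bPhi_\cY\bw$, and draw $e_i\sim\NN(g_i,\frac12)$ independently for $i\in\cA\setminus\cY$.
\item[(b)] Draw $\bg\sim\NN\bigl(h(\bA)\be,\,\frac12h(\bA)\bigr)$.
\end{enumerate}}}
\medskip

Step (a) is Bayesian linear regression with $m$ features.
Step (b) calls for a matrix square root, which we apply by Horner's rule with white-noise MVMs.
The MVM errors contribute the covariance $\tau^2\sum_j\bA^{2j}$.
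This is a known function of $\bA$, so we subtract it from the target covariance \emph{before} expanding the square root.
Only the geometric truncation error of the series remains.

\subsection{Computational Complexity and Convergence Analysis}

\begin{theorem}\label{thm:upper}
Let $\bK\succeq0$ and $\cY\subseteq\cA$ be arbitrary, let $\rho$ satisfy \eqref{eq:rho}, and put
\[
M=\min\{N,\ \rho\de+T\}.
\]
Algorithm 1 can be implemented so that the law of its output is within TV distance $\eps$ of $\pi$.
With probability at least $1-\eps$, it uses
\[
\Ot(NM)\text{ kernel evaluations},\qquad
\Ot(NM+M^\omega)\text{ operations},\qquad
\Ot(N+M^2)\text{ memory}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:upper}.
The guarantee holds for each fixed $\bK$ and $\by$, and it concerns the joint law of all unobserved coordinates.
It requires no jitter at the test points and no bound on the condition number of their covariance.

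\subsection{Related Work}

\citet{stephenson} give TV guarantees for prior sampling with the method of \citet{pleiss} and with random features; their costs are at least quadratic in $N$.
Randomized solvers \citep{dmy,rathore} accelerate regularized kernel systems.
In particular, \citet{dmy} solve them to high accuracy in $\Ot(N^2+\de^\omega)$ time, reading the whole matrix.
Variational and pathwise approximations \citep{titsias,wilson,burt} can read less, at the price of changing the distribution.

Ridge leverage score sampling \citep{alaoui,musco} gives a constant-factor spectral approximation of the regularized kernel matrix from $\Ot(N\de)$ entries.
We use it to obtain \eqref{eq:split}, decreasing the ridge in stages as in \citep{bless}.
To avoid the $\Ot(N\de^2)$ time of \citep{musco}, we estimate the scores with a bucketed form of the diagonal estimator of \citep{bekas}.
Step (a) combines the preconditioner of \citep{falkon} with sampling by perturbation \citep{papandreou}.

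Our scalar rejection step is the Poisson product construction from exact simulation of diffusions \citep{beskos}.
\citet{ccdr} use this kind of construction for high-accuracy log-concave sampling with stochastic gradients.
Deducting known gradient noise from the injected noise appears in \citep{sghmc}, and polynomial Gaussian samplers are studied in \citep{fox}.
The step added here is to make the errors of a subsampled kernel product independent across rows at low cost, so that the scalar construction applies to each row separately.

Finally, \citet{fwy} prove an $\Omega(N\de/\eps)$ query bound for approximating the coefficient vector of kernel ridge regression.
We borrow their idea of hiding cluster labels.
Their result does not cover sampling, since a sample does not reveal that vector.

\section{Lower Bounds}

The next theorem shows that the product $N\rho\de$ cannot be improved, even by adaptive randomized algorithms with unlimited computation.

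\begin{theorem}\label{thm:lower}
There are absolute constants $\eps_0,c_0>0$ with the following property.
Let $N\ge64$, $s\ge4$ and $\rho\ge1$.
Suppose an algorithm performs one of the tasks below on every instance of the stated form with $\de\le s$ and \eqref{eq:rho}.
Then on some such instance its expected number of kernel evaluations is at least the stated bound.
\begin{enumerate}
\item[(i)] With $T=0$ and $\cY=\emptyset$, sample the prior to TV error $\eps_0$. The bound is $c_0N\min\{N,s\}$.
\item[(ii)] With $T=1$ and $\cY=\cA$, sample the posterior to TV error $\eps_0$. The bound is $c_0N\min\{N,\rho s\}$.
\item[(iii)] With $T=1$ and $\cY=\cA$, estimate the posterior mean to $\eps_0$ posterior standard deviations with probability $1-\eps_0$. The bound is $c_0N\min\{N,\rho s\}$.
\end{enumerate}
\end{theorem}

Scaling the data scales the posterior mean and leaves the variance unchanged.
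This gives the cost of the mean.

\begin{corollary}\label{cor:mean}
Let $N\ge64$, $s\ge4$ and $\eps\le\eps_0$.
Consider instances with $T=1$, $\cY=\cA$, $\de\le s$ and $\rho=1$.
To estimate the posterior mean to $\eps$ posterior standard deviations with probability $1-\eps_0$,
$\Ot(N\min\{N,s/\eps\})$ kernel evaluations suffice, and $\Omega(N\min\{N,s/\eps\})$ are necessary in the worst case.
\end{corollary}

Appendix~\ref{app:lower} proves both statements.
If a distribution is within TV distance $\eps$ of a scalar Gaussian, its median lies within $O(\eps)$ standard deviations of the Gaussian's mean.
The lower bound therefore applies to any method that returns an explicit approximate posterior of that accuracy, including every sparse variational method.
For $s\ll N$ and $\eps=s/N$, such a method needs $\Omega(N^2)$ entries in the worst case, while Algorithm 1 needs $\Ot(Ns)$.

\section{Applications}

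\subsection{Regression with Polynomially Decaying Spectra}

Suppose that the eigenvalues of $\bK_{\cA\cA}$ are of order $Nk^{-\beta}$ for a fixed $\beta>1$.
Then $\de=O(N^{1/\beta})$.
If $\rho=O(1)$ and $T=O(N^{1/\beta})$, a posterior sample takes $\Ot(N^{1+1/\beta})$ kernel evaluations and $\Ot(N^{1+1/\beta}+N^{\omega/\beta})$ operations.

For comparison, the KL bounds of \citet{burt} are at least of the order of the trace of the inducing point residual.
Making that trace smaller than $\eps^2$ requires $\Omega(\min\{N,(N/\eps^2)^{1/(\beta-1)}\})$ inducing points.
At $\beta=2$ this is a constant fraction of the dataset, whereas Algorithm 1 runs in $\Ot(N^{3/2})$ time with classical matrix multiplication.

\subsection{Thompson Sampling on Large Candidate Sets}

When the candidates are too numerous to treat as noise-free, we can give them jitter variance $\delta^2$ and place them in $\cA\setminus\cY$.
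Then $T=0$, and $\de$ includes the candidates at noise level $\delta^2$.
Theorem~\ref{thm:upper} uses $\Ot(N\rho\de)$ kernel evaluations.
By a Gaussian tail bound, the output can be coupled to an exact noise-free posterior draw so that, with probability $1-2\eps$, they differ by at most $\delta\sqrt{2\log(2N/\eps)}$ at every candidate (in the original units).
The selected candidate is then optimal for the exact draw up to twice this amount.

\subsection{Non-Conjugate Likelihoods}

Only step (a) involves the data.
Consider a target $\pi(d\bx)\propto L(\bx)\,\NN(d\bx;\bzero,\bK+\bD)$, and replace step (a) by a draw from the density
\begin{equation}\label{eq:tilt}
p(\bw,\be\mid\bg)\propto\exp\bigl(-\tfrac12\|\bw\|^2-\|\be-\bg\|^2\bigr)\,L(\bPhi\bw+\be).
\end{equation}
This density depends on the kernel only through the inducing point features $\bPhi$.

\begin{theorem}\label{thm:logconcave}
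Let $L:\mathbb R^N\to[0,1]$ be a known log-concave function whose prior expectation is at least $e^{-\rho^2N}$, for a known $\rho\ge1$.
The modified algorithm samples $\pi$ to TV error $\eps$ using $\Lambda+1$ exact draws from \eqref{eq:tilt}.
With probability $1-\eps$, it makes $\Ot(N\min\{N,\rho\de+T\})$ kernel evaluations in total.
\end{theorem}

The proof is in Appendix~\ref{app:logconcave}.
In probit classification, $L$ is the indicator that the noisy training values have the observed signs $y_i$.
Write $F$ for the standard normal distribution function and $f_i$ for the latent values.
If $K_{ii}=O(1)$, Jensen's inequality gives
\[
\EE\prod_iF(y_if_i)\ge\exp\sum_i\EE\log F(y_if_i)\ge e^{-O(N)} .
\]
Hence $\rho=O(1)$ is valid for every labeling.

\section{Discussion}

For noisy data of typical size, sampling a GP posterior to high accuracy takes the same number of kernel evaluations, up to logarithms, as forming a sparse model with $\de+T$ inducing points.
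For a single test point, no algorithm does better in the worst case.
Most entries of $\bK$ go unread in a typical run, but each is read often enough to have the right effect on the law of the output.

\paragraph{Advantages and disadvantages.}
The method needs no stationarity, smoothness, or low input dimension.
It does need noise on the observed coordinates, and it gives no saving when $\rho\de+T$ is comparable to $N$.
The cost is per sample, so a stored factorization may be preferable when very many samples are needed.
The algorithm does not compute a matrix square root times a prescribed vector, and we give no gradient estimator for it.
The results are theoretical: we have not optimized the powers of $\Lambda$, analyzed rounding errors, or run experiments.

\clearpage
\appendix
\section*{Supplementary Information}

Call a quantity \emph{negligible} if it is at most $((N+\tr\bK_{\cA\cA})\rho\Lambda)^{O(1)}e^{-\Omega(\Lambda)}$, where the implied constants do not depend on $C_0$.
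For large $C_0$, a sum of $(N\Lambda)^{O(1)}$ negligible quantities is at most $\eps$.
We use two standard facts.
\begin{itemize}
\item \emph{Bernstein's inequality} \citep{tropp}.
Let $\mathbf Y_i$ be independent, centered, symmetric $n\times n$ matrices with $\|\mathbf Y_i\|\le b$ and $\|\sum_i\EE\mathbf Y_i^2\|\le v$.
Then $\Pr(\|\sum_i\mathbf Y_i\|\ge t)\le2n\exp(-t^2/(2v+2bt/3))$.
\item \emph{Gaussian perturbation.}
In dimension at most $N$, if $\|\bm\mu\|\le\delta$ and $\|\bC-\bI\|\le\delta$, then $\NN(\bm\mu,\bC)$ is within TV distance $O(\sqrt N\delta)$ of $\NN(\bzero,\bI)$.
This follows from the Gaussian KL formula and Pinsker's inequality.
\end{itemize}

\section{Selecting Inducing Points}
\label{app:inducing}

For the analysis only, write $\bK=\bPsi\bPsi^\top$ with rows $\bpsi_i\in\mathbb R^N$.
Fix a nonempty set $\cI\subseteq\cA$ of size $n$, and define
\[
\bC=\sum_{i\in\cI}\bpsi_i\bpsi_i^\top,\qquad
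\lev_i(\lambda)=\bpsi_i^\top(\bC+\lambda\bI)^{-1}\bpsi_i,\qquad
d_\lambda=\sum_{i\in\cI}\lev_i(\lambda).
\]
Then $d_\lambda=\tr(\bK_{\cI\cI}(\bK_{\cI\cI}+\lambda\bI)^{-1})$ decreases with $\lambda$.
By eigenvalue interlacing, $d_\lambda\le\min\{n,\de/\lambda\}$ for $\lambda\le1$.

\begin{lemma}\label{lem:leverage}
Let $1/(16\rho)\le\lambda_*\le1$ and $s=1+d_{\lambda_*}$.
Except with negligible probability, we can find positive numbers $\ell_i\ge\lev_i(\lambda_*)$ with $1\le\sum_i\ell_i=O(s)$, a set $\cS\subseteq\cI$ of size $\Ot(s)$, and numbers $p_i>0$ such that
$\widetilde\bC=\sum_{i\in\cS}\bpsi_i\bpsi_i^\top/p_i$ satisfies
\begin{equation}\label{eq:spectral}
\tfrac12(\bC+\lambda\bI)\preceq\widetilde\bC+\lambda\bI\preceq\tfrac32(\bC+\lambda\bI)
\end{equation}
at $\lambda=\lambda_*$.
This takes $\Ot(Ns)$ kernel evaluations, $\Ot(Ns+s^\omega)$ operations, and $\Ot(N+s^2)$ memory.
\end{lemma}

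\begin{proof}
Start with $\lambda=2^j\lambda_*$, where $j\ge0$ is least such that $\lambda\ge\tr\bK_{\cI\cI}$.
Thus $j=O(\Lambda)$.
Set $\ell_i=K_{ii}/\lambda+1/n$.
We halve $\lambda$ repeatedly and maintain
\[
\ell_i\ge\lev_i(\lambda),\qquad 1\le\ell:=\textstyle\sum_i\ell_i\le36d_{\lambda_*}+2 .
\]
Both statements hold at the start.

\emph{Sampling.}
Put each $i$ in $\cS$ independently with probability $p_i=\min\{1,\Lambda\ell_i\}$.
Conjugate $\widetilde\bC-\bC$ by $(\bC+\lambda\bI)^{-1/2}$ and apply Bernstein's inequality with $b=v=1/\Lambda$.
This gives \eqref{eq:spectral}, and a scalar tail bound gives $|\cS|=O(\Lambda\ell)$, except with negligible probability.
If $\lambda=\lambda_*$, we stop.

\emph{Updating the scores.}
Otherwise, let $\bG=\bPsi_\cI(\widetilde\bC+\lambda\bI)^{-1}\bPsi_\cI^\top$.
The Woodbury identity gives
\begin{equation}\label{eq:woodbury}
\lambda\bG=\bK_{\cI\cI}-\bK_{\cI\cS}\bigl(\bK_{\cS\cS}+\lambda\diag(p_\cS)\bigr)^{-1}\bK_{\cS\cI}.
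\end{equation}
By \eqref{eq:spectral}, we have $0\preceq\bG\preceq2\bI$, $\tr\bG\le2d_\lambda$, and
$\lev_i(\lambda/2)\le2\lev_i(\lambda)\le3G_{ii}$.

Assign the indices independently and uniformly to $B=\lceil192n/\ell\rceil$ buckets, and draw independent uniform signs $z_i$.
For $i$ in bucket $\cJ$, the number $z_i(\bG_{\cJ\cJ}\bz_\cJ)_i$ has mean $G_{ii}$ and variance
$B^{-1}\sum_{k\ne i}G_{ik}^2\le2G_{ii}/B$.
By Chebyshev's inequality, it lies within $4\sqrt{G_{ii}/B}\le G_{ii}/2+8/B$ of $G_{ii}$ with probability at least $7/8$.
The median $\widehat G_i$ of $\Lambda$ independent repetitions obeys this bound for all $i$, except with negligible probability.
Set $\ell_i'=6\widehat G_i+48/B+1/n$. Then
\[
3G_{ii}+1/n\le\ell_i'\le9G_{ii}+96/B+1/n .
\]
Hence $\ell_i'\ge\lev_i(\lambda/2)$ and $1\le\sum_i\ell_i'\le18d_\lambda+\ell/2+1$, which preserves the invariant.

\emph{Cost.}
The inverse in \eqref{eq:woodbury} costs $O(|\cS|^\omega)$ once per value of $\lambda$.
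After that, $\bG_{\cJ\cJ}\bz_\cJ$ costs $O((|\cJ|+|\cS|)^2)$ evaluations and operations.
Every bucket has size $O(\ell+\Lambda)$, except with negligible probability.
Since $\ell\le38n$, we have $B=O(n/\ell)$, so each repetition costs $\Ot(n\ell)$.
Entries are recomputed when needed, which gives the memory bound.
\end{proof}

\paragraph{Constructing the splitting.}
Apply Lemma~\ref{lem:leverage} with $\cI=\cA$ and $\lambda_*=1/(16\rho)$.
(If $\cA$ is empty, take $\cS=\emptyset$.)
Add the $T$ noise-free indices to $\cS$, and let $\cZ$ be a subset whose vectors $\bpsi_i$ form a basis for the span of the enlarged set.
Finding $\cZ$ and computing $\bL$ and its inverse take $\Ot(M^\omega)$ operations, by rank-revealing elimination \citep{ibarra} and block Cholesky factorization.
We have $m=|\cZ|=\Ot(M)$.
We never form $\bPhi$; a product with it or its transpose costs $O(Nm)$.

Let $\bP$ be the orthogonal projector onto this span.
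The rows of $\bPhi$ are the coordinates of the vectors $\bP\bpsi_i$ in an orthonormal basis.
Thus $\bR=\bPsi(\bI-\bP)\bPsi^\top$, which vanishes on the noise-free rows.
Since $\widetilde\bC(\bI-\bP)=0$,
\[
\bI-\bP\preceq\lambda_*(\widetilde\bC+\lambda_*\bI)^{-1}\preceq\tfrac1{8\rho}(\bC+\lambda_*\bI)^{-1}.
\]
Multiplying by $\bPsi_\cA$ on the left and $\bPsi_\cA^\top$ on the right proves \eqref{eq:flat}.
In the proofs of Theorems~\ref{thm:upper} and~\ref{thm:logconcave} and their lemmas, we condition on the success of this construction.

\section{The White-Noise MVM}
\label{app:mvm}

We begin with the scalar step, which uses the Poisson product of \citep{beskos}.

\begin{lemma}\label{lem:scalar}
Suppose we can draw independent copies of a variable $X$ with unknown mean $\mu$, and that $|X-\mu|\le\tau/\Lambda$ always, for a known $\tau>0$.
With $O(\Lambda)$ draws and operations, we can sample $\NN(\mu,\tau^2)$ to TV error $e^{-\Omega(\Lambda)}$.
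\end{lemma}

\begin{proof}
Scale so that $\tau=1$.
Draw $X_0$, condition on it, and put $\delta=\mu-X_0$.
Repeat the following trial.
Draw $z\sim\NN(0,1)$, and reject if $|z|>\Lambda/4$.
Otherwise draw $P\sim\mathrm{Poisson}(1)$ and fresh copies $X_1,\dots,X_P$, and accept with probability
\[
\prod_{j=1}^P\bigl(\tfrac12+z(X_j-X_0)\bigr).
\]
Each factor lies in $[0,1]$, because $|X_j-X_0|\le2/\Lambda$.
Given $z$, the acceptance probability is
\[
\EE(\tfrac12+z\delta)^P=e^{z\delta-1/2}\ge e^{-3/4}.
\]
The accepted $z$ therefore has law $\NN(\delta,1)$ conditioned on $[-\Lambda/4,\Lambda/4]$.
Return $X_0+z$.
Since $|\delta|\le1/\Lambda$, the conditioning changes the law by $e^{-\Omega(\Lambda)}$.
So does stopping with an arbitrary output after $\Lambda$ trials or $3\Lambda$ draws.
\end{proof}

\begin{lemma}[White-noise MVM]\label{lem:mvm}
Given $\bu\in\mathbb R^\cA$ and $\tau>0$, put $\nu=\|\bu\|/\sqrt N$.
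We can sample $\NN(\bE\bu,\tau^2\bI)$ to negligible TV error with $\Ot(NM(1+\nu^2/\tau^2))$ kernel evaluations and operations, and $\Ot(N+M^2)$ memory.
\end{lemma}

\begin{proof}
We may assume $\bu\ne\bzero$.

\emph{Flattening.}
Replace each index $i$ by $n_i=\lceil N\ell_i/\ell+Nu_i^2/\|\bu\|^2\rceil$ copies.
There are at most $3N$ copies in total.
Let $V_{ai}=n_i^{-1/2}$ if $a$ is a copy of $i$, and $V_{ai}=0$ otherwise, so that $\bV^\top\bV=\bI$.
Put $\bE'=\bV\bE\bV^\top$ and $\bu'=\bV\bu$.
By \eqref{eq:flat}, $0\preceq\bE'\preceq\bI$ and $E'_{aa}\le\ell/N$.
Consequently,
\[
|E'_{ab}|\le\ell/N,\qquad \textstyle\sum_b(E'_{ab})^2\le E'_{aa}\le\ell/N,\qquad |u'_b|\le\nu .
\]
It suffices to sample $\NN(\bE'\bu',\tau^2\bI)$, because $\bV^\top$ maps this law to $\NN(\bE\bu,\tau^2\bI)$.

\emph{Hashing.}
Let $q=(\ell+m)\Lambda^4(1+\nu^2/\tau^2)$ and $B=\max\{1,\lfloor N/q\rfloor\}$.
Assign the copies independently and uniformly to $B$ buckets, and define
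\[
X_{a,\cJ}=B\sum_{b\in\cJ}E'_{ab}u'_b,\qquad \mu_a=(\bE'\bu')_a .
\]
If $B=1$, these two numbers are equal.
Otherwise $\theta:=B\ell/N\le\Lambda^{-4}/(1+\nu^2/\tau^2)$.
The difference $X_{a,\cJ}-\mu_a$ is a sum of independent centered terms, each bounded by $\theta\nu$, with total variance at most $\theta\nu^2$.
By Bernstein's inequality and a union bound, except with negligible probability,
\[
|X_{a,\cJ}-\mu_a|\le\nu\bigl(\sqrt{\theta\Lambda}+\theta\Lambda\bigr)\le2\tau\Lambda^{-3/2}\le\tau/\Lambda
\qquad\text{for all }a,\cJ .
\]
Also, except with negligible probability, every bucket has size $O(N/B+\Lambda)=O(q)$.
We stop with an arbitrary output if a bucket is larger.

\emph{Sampling.}
Fix a hash with these properties.
For a uniformly random bucket $\cJ$, the variable $X_{a,\cJ}$ has mean exactly $\mu_a$.
Apply Lemma~\ref{lem:scalar} to each row $a$, with independent randomness for different rows.
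The outputs are independent, and their joint law is within $3Ne^{-\Omega(\Lambda)}$ of $\NN(\bE'\bu',\tau^2\bI)$.

\emph{Cost.}
Let $\bu^\cJ$ be the vector obtained by zeroing $\bu'$ outside $\cJ$ and applying $\bV^\top$.
It has at most $|\cJ|$ nonzero entries.
Precompute $\bv^\cJ=\bK_{\cZ\cZ}^{-1}\bK_{\cZ\cA}\bu^\cJ$ for all buckets.
Since $Bm\le N$, this takes $O(N+Nm+Bm^2)=\Ot(NM)$ work, and the results occupy $O(N)$ memory.
If $a$ is a copy of $i$, then
\[
X_{a,\cJ}=8\rho Bn_i^{-1/2}\bigl(\bK_{i\cA}\bu^\cJ-\bK_{i\cZ}\bv^\cJ\bigr),
\]
which costs $O(|\cJ|+m)=O(q)$.
We need $O(N\Lambda)$ such values.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}

We first implement the two Gibbs steps and then bound the mixing time.
A vector is \emph{moderate} if its norm is $O(\rho\sqrt{N\Lambda})$, with an absolute implied constant.

We will twice use the following coupling argument.
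Consider an ideal process in which every subroutine returns an exact sample.
Suppose that, except with negligible probability, all subroutine inputs in the ideal process satisfy the required norm bounds.
Then the implemented process can be coupled to it call by call, and the two agree except with negligible probability.

\begin{lemma}\label{lem:stepb}
For moderate $\be$, step (b) can be performed to negligible TV error with $\Ot(NM)$ kernel evaluations and operations, except with negligible probability.
\end{lemma}

\begin{proof}
Set $\tau^2=1/(12\Lambda)$ and
\[
v(t)=\tfrac12h(t)-\tau^2\sum_{j=0}^{\Lambda-1}t^{2j}.
\]
On the complex disk $|t|\le1$, we have $|h(t)-1|=2/|t+4|\le2/3$.
It follows that $\operatorname{Re}v\ge1/12$ and $|v|\le1$ there.
The principal root $c(t)=\sqrt{v(t)}$ is therefore analytic near the disk.
Its Taylor coefficients $c_j$ are real, and $|c_j|\le1$ by Cauchy's estimate.
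The Taylor coefficients $h_j$ of $h(t)=1-\frac12\sum_{j\ge0}(-t/4)^j$ also satisfy $|h_j|\le1$.
The first $\Lambda+1$ coefficients of both series can be computed in $O(\Lambda^2)$ operations.

Draw one vector $\bz\sim\NN(\bzero,\bI)$.
Set $\bu_\Lambda=h_\Lambda\be+c_\Lambda\bz$, and for $j=\Lambda-1,\dots,0$ set
\[
\bu_j=h_j\be+c_j\bz+(\bA\bu_{j+1}+\tau\bxi_j).
\]
Since $\bA=\bE/(2\rho)$, the term in parentheses is a white-noise MVM applied to $\bu_{j+1}/(2\rho)$.
Return $\bu_0$.

In the ideal process, the $\bxi_j$ are independent standard Gaussian vectors.
Because $\|\bA\|\le1/2$, we have $\|\bu_j\|\le2(\|\be\|+\|\bz\|+\tau\max_k\|\bxi_k\|)$.
So all $\bu_j$ are moderate, except with negligible probability.
Each call to Lemma~\ref{lem:mvm} then has $\nu^2/\tau^2=O(\Lambda^2)$, which gives the cost.
Unrolling the recurrence,
\[
\bu_0=\sum_{j=0}^{\Lambda}h_j\bA^j\be+\sum_{j=0}^{\Lambda}c_j\bA^j\bz+\tau\sum_{j=0}^{\Lambda-1}\bA^j\bxi_j .
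\]
This vector is Gaussian.
Its mean is within $2^{-\Lambda}\|\be\|$ of $h(\bA)\be$, and its covariance is within $O(2^{-\Lambda})$ of
\[
c(\bA)^2+\tau^2\sum_{j=0}^{\Lambda-1}\bA^{2j}=\tfrac12h(\bA)\succeq\tfrac14\bI .
\]
The Gaussian perturbation bound shows that the TV error is negligible.
\end{proof}

\begin{lemma}\label{lem:stepa}
There is a setup procedure, using $\Ot(NM)$ kernel evaluations and $\Ot(NM+M^\omega)$ operations, that succeeds except with negligible probability.
After it succeeds, step (a) can be performed for any moderate $\bg$ to negligible TV error with $\Ot(NM)$ evaluations and operations.
\end{lemma}

\begin{proof}
Only the draw of $\bw$ needs work, and it is immediate if $\cY=\emptyset$.
Otherwise apply Lemma~\ref{lem:leverage} with $\cI=\cY$ and $\lambda_*=1/2$, obtaining a set $\cS'$ of size $\Ot(M)$ and weights $p_i'$.
With $\bm\phi_i$ denoting the rows of $\bPhi$, form and invert
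$\widetilde\bH=\bI+2\sum_{i\in\cS'}\bm\phi_i\bm\phi_i^\top/p'_i$ in $\Ot(M^\omega)$ operations.
Restricting the quadratic forms in \eqref{eq:spectral} to the range of $\bP$ gives $\frac12\bH\preceq\widetilde\bH\preceq\frac32\bH$.

For independent standard Gaussian vectors $\bz_1,\bz_2$, let
\[
\bb=2\bPhi_\cY^\top(\by-\bg_\cY)+\sqrt2\,\bPhi_\cY^\top\bz_1+\bz_2 .
\]
The covariance of $\bb$ is $\bH$, so $\bH^{-1}\bb$ has the law required of $\bw$.
Starting from zero, perform $\Lambda$ iterations of $\bw\gets\bw+\frac34\widetilde\bH^{-1}(\bb-\bH\bw)$, each at cost $O(Nm)$.
The result satisfies
\[
\bH^{1/2}\bw=(\bI-\bm\Gamma^\Lambda)\bH^{-1/2}\bb,\qquad
\bm\Gamma=\bI-\tfrac34\bH^{1/2}\widetilde\bH^{-1}\bH^{1/2},\qquad\|\bm\Gamma\|\le\tfrac12 .
\]
The Gaussian vector $\bH^{-1/2}\bb$ has identity covariance, and its mean has norm at most $\sqrt2\,\|\by-\bg_\cY\|$.
By \eqref{eq:rho}, $\|\by\|^2\le(1+\tr\bK_{\cA\cA})\rho^2N$.
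The Gaussian perturbation bound again gives negligible TV error.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Model \eqref{eq:model} gives $\bx$ the covariance $\bK+\bD$.
Step (a) draws $(\bw,\be)$ from its conditional law given $\bg$ and $\bx_\cY=\by$.
Step (b) draws $\bg$ from its conditional law given $(\bw,\be)$, because $h(\bA)=(\bR+\frac12\bI)(\bR+\bI)^{-1}$.
The pair $(\bw,\be)$ determines $\bx_\cY$, so both steps preserve the posterior of $(\bw,\be,\bg)$.

Under this posterior, $\bg$ and $\be$ are moderate except with negligible probability.
To see this, let $\bv$ be either vector, and note that its prior covariance is at most $\frac98\bI$.
So is its posterior covariance.
Writing $\bm\Sigma=\bK_{\cY\cY}+\bI$, positivity of the joint covariance gives
$\|\operatorname{Cov}(\bv,\bx_\cY)\bm\Sigma^{-1/2}\|^2\le\frac98$.
By \eqref{eq:rho}, the posterior mean $\operatorname{Cov}(\bv,\bx_\cY)\bm\Sigma^{-1}\by$ has norm $O(\rho\sqrt N)$.
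Gaussian concentration proves the claim.

Run two ideal chains with the same Gaussian noise, one from $\bg=\bzero$ and one from a posterior draw $\bg_*$.
Let $\Delta$ denote the difference between the chains.
In step (a),
\[
\Delta\be_\cY=2\bPhi_\cY\bH^{-1}\bPhi_\cY^\top\Delta\bg_\cY,\qquad
\Delta\be_{\cA\setminus\cY}=\Delta\bg_{\cA\setminus\cY}.
\]
Since $0\preceq2\bPhi_\cY\bH^{-1}\bPhi_\cY^\top\preceq\bI$, we get $\|\Delta\be\|\le\|\Delta\bg\|$.
Step (b) replaces $\Delta\bg$ by $h(\bA)\Delta\be$, and $\|h(\bA)\|\le h(\frac12)=\frac59$.
All differences in $\bg$ and $\be$ are therefore at most $\|\bg_*\|$.
The second chain is stationary, so these iterates are moderate in both chains, except with negligible probability.
After $\Lambda$ sweeps, $\|\Delta\bg\|\le(5/9)^\Lambda\|\bg_*\|$.

In the last use of step (a), the two laws of $(\bw,\be_{\cA\setminus\cY})$ are Gaussians with equal covariance.
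The squared Mahalanobis distance between their means is
\[
4\,\Delta\bg_\cY^\top\bPhi_\cY\bH^{-1}\bPhi_\cY^\top\Delta\bg_\cY+2\|\Delta\bg_{\cA\setminus\cY}\|^2\le2\|\Delta\bg\|^2 .
\]
These variables determine $\bx$, and the stationary chain outputs a draw from $\pi$.
Hence the ideal chain started at zero has negligible TV error.

Finally, implement the steps with Lemmas~\ref{lem:stepb} and~\ref{lem:stepa}, and couple the result to the ideal chain.
All errors and failure probabilities, including those of the setup, sum to at most $\eps$.
The stated costs follow by adding the setup cost to that of $O(\Lambda)$ Gibbs steps.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

Both hard distributions use the following game.
Each index $i$ has a label $c_i\in\{1,\dots,r\}$ and a sign $\zeta_i$.
For \emph{public} indices these are fixed and known.
For \emph{hidden} indices they are independent and uniform.
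A query $(i,j)$ with $i\ne j$ returns $\zeta_i\zeta_j\mathbf 1[c_i=c_j]$.

A hidden index becomes \emph{exposed} once it has taken part in a query with nonzero answer, or in at least $r/2$ queries.
At that moment we reveal its label and sign, which can only help the algorithm.
The \emph{transcript} consists of the algorithm's random seed and everything that it has been told.
Throughout, $\sign$ takes values in $\{-1,1\}$.

\begin{lemma}\label{lem:game}
If the expected number of queries is $Q$, the expected number of exposed indices is at most $8Q/r$.
Given all labels and the transcript at any time, the signs of the unexposed hidden indices are independent and uniform.
\end{lemma}

\begin{proof}
An unexposed hidden index $i$ has appeared in fewer than $r/2$ queries, all with answer zero.
These answers say nothing about $\zeta_i$, which proves the second claim.
Given the transcript and all other labels, $c_i$ is uniform on more than $r/2$ values.
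A new query involving $i$ therefore has a nonzero answer with probability at most $2/r$, and it exposes at most two indices.
Nonzero answers thus account for at most $4Q/r$ exposures in expectation.
The rule about $r/2$ queries accounts for at most another $4Q/r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $Q$ be the expected number of kernel evaluations, averaged over the random instance.
It suffices to bound $Q$ from below.

\emph{Part (i).}
Let $r=\min\{\lfloor s\rfloor-1,\lfloor N/64\rfloor\}$.
Make all indices hidden, and set $K_{ij}=\zeta_i\zeta_j\mathbf 1[c_i=c_j]$.
This matrix is positive semi-definite with rank at most $r$, so $\de\le s$.
Consider the statistic
\[
W(\bx)=\sum_{c=1}^r\Bigl|\sum_{i:\,c_i=c}\zeta_i\sign(x_i)\Bigr|\in[0,N].
\]
An exact sample has the form $x_i=\zeta_iw_{c_i}+z_i$, with independent standard Gaussians $w_c$ and $z_i$.
For such a sample,
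\[
\EE W\ge\sum_i\EE\bigl[\sign(w_{c_i})\zeta_i\sign(x_i)\bigr]=N\cdot\tfrac2\pi\arcsin\tfrac1{\sqrt2}=N/2 .
\]
If $\eps_0\le1/8$, the algorithm's output must satisfy $\EE W\ge3N/8$.

The output is a function of the transcript.
Let $n_c$ be the size of cluster $c$.
By Lemma~\ref{lem:game}, given the labels and the transcript, the unexposed indices in cluster $c$ contribute at most $\sqrt{n_c}$ in expectation.
Hence $\EE W\le8Q/r+\sqrt{rN}\le8Q/r+N/8$.
This gives $Q\ge Nr/32$.

\emph{The instance for (ii) and (iii).}
Let
\[
n=\lfloor(N-1)/2\rfloor,\qquad r=\min\{n,\lfloor\rho s/4\rfloor\},\qquad\gamma^2=r/(\rho n).
\]
Use $n$ public indices, $n$ hidden indices, and one noise-free test index.
If an index is left over, give it a zero kernel row and observation zero.
The public signs are $+1$.
The public labels are balanced, so that cluster $c$ has $k_c\in[n/(2r),2n/r]$ public members.

Let $\theta,w_1,\dots,w_r$ and the $z_i$ be independent standard Gaussians.
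The test value is $\theta$, and the noisy values are
\[
x_i=b_i\theta+\gamma\zeta_iw_{c_i}+z_i,\qquad
(b_i,y_i)=\begin{cases}(0,\rho)&i\text{ public},\\(n^{-1/2},0)&i\text{ hidden}.\end{cases}
\]
Each kernel evaluation can be answered with at most one query of the game.
Moreover, $\de\le1+\tr\bK_{\cA\cA}=2+2r/\rho\le s$, and \eqref{eq:rho} holds because $\|\by\|^2\le\rho^2N$.

Let $\bv_c$ have entries $\zeta_i\mathbf 1[c_i=c]$, and let $n_c=\|\bv_c\|^2$.
Given $\theta$, the noisy values have precision matrix
\[
\bm\Omega=\bI-\sum_c\frac{\gamma^2}{1+\gamma^2n_c}\bv_c\bv_c^\top .
\]
Since $\bb^\top\by=0$, the posterior of $\theta$ is $\NN(-S/p,1/p)$, where $p=1+\bb^\top\bm\Omega\bb\in[1,2]$ and
\[
S=-\bb^\top\bm\Omega\by=\sum_{i\text{ hidden}}a_i\zeta_i,\qquad
a_i=\frac{rk_{c_i}/n}{\sqrt n\,(1+\gamma^2n_{c_i})}\le\frac2{\sqrt n}.
\]
The coefficients $a_i$ depend only on the labels.
For hidden $i$, we have $\EE n_{c_i}\le1+2n/r\le3n/r$, so $\EE\gamma^2n_{c_i}\le3$.
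Jensen's inequality gives $\EE a_i^2\ge1/(64n)$.
Consequently $1/64\le\EE S^2\le4$ and $\EE S^4\le48$.
By the Paley--Zygmund inequality, there is an absolute constant $\alpha>0$ with $\Pr(|S|\ge\alpha)\ge\alpha$.

\emph{A correct output must correlate with $S$.}
Let $F$ be the standard normal distribution function.
An exact posterior draw satisfies
\[
\EE[-S\sign\theta]=\EE\bigl[|S|\,(2F(|S|/\sqrt p)-1)\bigr]\ge\alpha^2\bigl(2F(\alpha/\sqrt2)-1\bigr)=:\alpha_1>0 .
\]
Let $\widehat\theta$ be the algorithm's output.
In part (ii), the TV guarantee holds on each instance, so
\[
\EE[-S\sign\widehat\theta\,]\ge\alpha_1-2\eps_0\EE|S|\ge\alpha_1-4\eps_0 .
\]
In part (iii), a successful estimate has the sign of $-S$ unless $|S|\le\sqrt2\,\eps_0$.
Therefore
\[
\EE[-S\sign\widehat\theta\,]\ge(1-2\eps_0)\EE|S|-3\eps_0\ge\alpha_1-7\eps_0 .
\]
For $\eps_0\le\alpha_1/14$, both expectations are at least $\alpha_1/2$.

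\emph{Few queries give little correlation.}
Let $S_{\rm exp}$ be the part of $S$ that comes from exposed indices.
By Lemma~\ref{lem:game}, $\EE[S\sign\widehat\theta\,]=\EE[S_{\rm exp}\sign\widehat\theta\,]$.
Whether a query exposes $i$ is determined by the labels and the preceding transcript, and $\zeta_i$ is uniform given these.
Thus, given the labels, $S_{\rm exp}$ is a sum of martingale differences, and
\[
\EE S_{\rm exp}^2=\EE\sum_{i\text{ exposed}}a_i^2\le\frac4n\cdot\frac{8Q}r .
\]
Combining the bounds gives $Q\ge\alpha_1^2nr/128=\Omega(N\min\{N,\rho s\})$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mean}]
For the lower bound, take $\rho=\eps_0/\eps$ in Theorem~\ref{thm:lower}(iii).
The data $\by/\rho$ satisfy \eqref{eq:rho} with parameter $1$.
Multiplying an $\eps$-accurate estimate for these data by $\rho$ gives an $\eps_0$-accurate estimate for $\by$.

For the upper bound, let $t=C/\eps$ for a large absolute constant $C$.
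Apply Theorem~\ref{thm:upper} to the data $t\by$, with $\rho=t$ and TV error $\eps_0/4$, and divide the sample by $t$.
For an exact sample, the resulting error is a centered Gaussian whose standard deviation is $\eps/C$ times the posterior standard deviation.
\end{proof}

\section{Proof of Theorem~\ref{thm:logconcave}}
\label{app:logconcave}

We use the following transport bound \citep{kmp}.
Suppose that $\mu$ is a $\kappa$-strongly log-concave probability density and that $\mu'\propto e^{-U}\mu$, where $U$ is $a$-Lipschitz.
Then $\mu$ and $\mu'$ have a coupling whose two points are almost surely within distance $a/\kappa$.

\begin{proof}[Proof of Theorem~\ref{thm:logconcave}]
The modified algorithm is the Gibbs sampler for model \eqref{eq:model} reweighted by $L(\bx)$.
The probability of any event under this law is at most $e^{\rho^2N}$ times its prior probability.
Prior Gaussian tail bounds therefore show that $\bg$ and $\be$ are moderate at stationarity, except with negligible probability.

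Under \eqref{eq:tilt}, the density of $\be$ is proportional to
\[
\exp\bigl(-\|\be\|^2+2\bg^\top\be\bigr)\int e^{-\|\bw\|^2/2}L(\bPhi\bw+\be)\,d\bw .
\]
The integral is log-concave in $\be$ by Pr\'ekopa's theorem, so this density is $2$-strongly log-concave.
Changing $\bg$ by $\Delta\bg$ changes its logarithm by a $2\|\Delta\bg\|$-Lipschitz function.
The transport bound couples the two draws with $\|\Delta\be\|\le\|\Delta\bg\|$.
Step (b) is unchanged and contracts by the factor $5/9$.
As in Appendix~\ref{app:upper}, the ideal chain started at zero has moderate iterates, and after $\Lambda$ sweeps its $\bg$ is within negligible distance of that of a stationary chain, except with negligible probability.

It remains to compare the final draws from \eqref{eq:tilt}.
The laws of $\be$ form an exponential family with natural parameter $2\bg$.
Their covariances are at most $\frac12\bI$ by the Brascamp--Lieb inequality.
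Taylor's theorem for the log-partition function bounds the KL divergence between the two laws by $\|\Delta\bg\|^2$.
The law of $\bw$ given $\be$ does not depend on $\bg$.
Pinsker's inequality thus shows that the ideal output is within negligible TV distance of $\pi$.

Implement step (b) with Lemma~\ref{lem:stepb}.
The draws from \eqref{eq:tilt} need only the $Nm$ entries of $\bK_{:\cZ}$, so the total number of kernel evaluations is $\Ot(NM)$.
\end{proof}

\end{document}
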